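\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}_T}
\newcommand{\cS}{\mathcal{S}_T}
\newcommand{\cV}{\mathcal{V}_T}
\newcommand{\cG}{\mathcal{G}_T}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\title{\LARGE \bf Online Convex Optimization without Foresight:\\
One algorithm for all regret trade-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For strongly convex and smooth objectives, dynamic regret can be bounded by the squared path length of the minimizer, the function variation and the gradient variation. Momentum lowers the sensitivity to the first measure and raises the sensitivity to the other two, so tuning it appears to require advance knowledge of all three. We show that it does not. We construct one algorithm that evaluates one gradient per round, at its decision, and knows only the strong convexity and smoothness constants. It attains every bound in these measures that any deterministic algorithm can guarantee, all at once, up to a factor polylogarithmic in the condition number $\kappa$. The guarantee holds for every horizon and dimension, without bounded gradients or a bounded domain. The algorithm is Nesterov's method applied to an objective with $\mathcal{O}(\log\kappa)$ auxiliary vectors, whose deflection reveals when the momentum may be raised. Some departure from linear time-invariant dynamics is necessary: every such algorithm loses a factor of order $\kappa$, so none adapts better than gradient descent.
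\end{abstract}

\section{INTRODUCTION}

In Online Convex Optimization (OCO), a decision is made before its cost function is known, and dynamic regret compares the accumulated cost with that of the moving minimizer \cite{zinkevich,jadbabaie}. For strongly convex and smooth objectives, it can be bounded by measures of temporal variation alone \cite{mokhtari,zhao18}. With a number of gradients per round proportional to the condition number $\kappa$, multi-step gradient descent attains the best of several such bounds without knowing which one applies \cite{zhang17,zhao21}. With one gradient per round, the dependence on $\kappa$ becomes the main issue, and one would like to carry momentum from round to round \cite{yang}.

Jakob and Iannelli \cite{jakob} studied this dependence with Integral Quadratic Constraints \cite{lessard}. For a linear time-invariant (LTI) algorithm, their semi-definite program certifies a regret of order $\gamma_1\cS+\gamma_2\cG+\gamma_3\cV$, where $\cS$, $\cG$ and $\cV$ are the squared path length, the gradient variation and the function variation. Their computations rank algorithms differently for different measures, and they point out that balancing the sensitivities $\gamma_i$ calls for foresight on the variation. Such foresight is hard to replace by estimation, since the minimizer is never observed and each objective is probed at a single point.

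Related work explains the conflict. Acceleration accumulates oracle errors \cite{devolder}, and a momentum method can diverge when the objective varies around a fixed minimizer \cite{madden}. For sector-bounded gradients, linear methods do not improve on the rate of gradient descent \cite{seiler}. Faster tracking is possible if past objectives can still be queried \cite{madden}, and algorithms can be synthesized for a given model of the variation \cite{vanscoy}. Closest to our aim, Kamijima, Marumo and Takeda \cite{kamijima} use state-dependent momentum to reach an error $\mathcal{O}(\delta^{2/3})$ on convex objectives that vary by an unknown amount $\delta$ per round. Their method takes its distance scale from the known diameter of the domain. In our problem this scale is set by the motion of the minimizer and has to be learned as well.

Our main contribution is an algorithm that needs no foresight (Theorem~\ref{thm:main}). Up to a factor $\mathcal{O}(\log^6\kappa)$, it matches a lower bound that holds even when $\cS$, $\cV$ and $\cG$ are announced in advance. It therefore inherits every valid triple of sensitivities of every deterministic single-gradient algorithm (Corollary~\ref{cor:all}). We also show that the best such factor for LTI algorithms is $\Theta(\kappa)$ (Theorem~\ref{thm:lti}). Hence the trade-off of \cite{jakob} is unavoidable for single-gradient LTI algorithms, and disappears up to logarithms outside that class.

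Several ingredients have predecessors. We restart the momentum adaptively, as in \cite{odonoghue}. Our momentum parameter is a certified distance divided by the root of an accumulated energy, in the manner of the step sizes in \cite{ivgi,defazio}. Banks of states on a geometric grid are used in \cite{ader,jacobsen,lucas}. The ingredient that we believe to be new is a lifting of the objective that makes the lag behind the minimizer detectable while preserving the energy inequality of Nesterov's method.

Section~\ref{sec:setup} fixes the setting and the benchmark. Section~\ref{sec:tools} presents the algorithm and its dissipation inequalities, from which Section~\ref{sec:main} derives the main results. Section~\ref{sec:constraints} adds constraints, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation.} All norms are Euclidean. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. The positive and negative parts of a number $a$ are $a^+$ and $a^-$.

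\section{Problem Setup}\label{sec:setup}

\subsection{Online Convex Optimization}

Let $f_1,\dots,f_T:\R^d\to\R$ be $m$-strongly convex and $L$-smooth, with $\kappa=L/m\ge2$. Denote their minimizers by $x_t^\star$ and their minima by $f_t^\star$. In round $t$ the algorithm plays $x_t$ and then receives $\nabla f_t(x_t)$. Its dynamic regret is
\[
\cR=\sum_{t=1}^T\bigl(f_t(x_t)-f_t^\star\bigr).
\]
For $t\ge2$, let $\omega_t=\sup_x|f_t(x)-f_{t-1}(x)|$ and $\sigma_t=\sup_x\|\nabla f_t(x)-\nabla f_{t-1}(x)\|$. We start at $x_1=0$ and count the initial error as a variation, by setting $x_0^\star=0$, $\omega_1=f_1(0)-f_1^\star$ and $\sigma_1=\|\nabla f_1(0)\|$. The three measures are
\[
\cS=\sum_{t=1}^T\|x_t^\star-x_{t-1}^\star\|^2,\qquad
\cV=\sum_{t=1}^T\omega_t,\qquad
\cG=\sum_{t=1}^T\sigma_t^2 .
\]
The last two may be infinite. Strong convexity gives $m\|x_t^\star-x_{t-1}^\star\|\le\sigma_t$, and thus $m^2\cS\le\cG$.

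Our benchmark is
\begin{equation}\label{eq:Phi}
\Phi(S,V,G)=\min\Bigl\{\kappa LS,\ \ \sqrt\kappa\,V,\ \ (\kappa LS)^{1/3}V^{2/3},\ \ (\kappa LS)^{2/3}(G/L)^{1/3}\Bigr\},
\end{equation}
and we abbreviate $\Phi_T=\Phi(\cS,\cV,\cG)$. It cannot be beaten even with foresight.

\begin{proposition}\label{prop:lower}
Let $S,V,G>0$ be finite with $m^2S\le G$, and let $d,T\ge\kappa$. Consider any deterministic algorithm, which may depend on $S,V,G$ and may also observe $f_t(x_t)$. There is a sequence with $x_1^\star=0$, $\cS\le S$, $\cV\le V$ and $\cG\le G$ on which $\cR\gtrsim\Phi(S,V,G)$.
\end{proposition}

The proof is in the Appendix. Table~\ref{tab:bounds} places our results next to earlier bounds.

\begin{table}[h]
\centering
\caption{Dynamic regret for strongly convex and smooth objectives.}
\label{tab:bounds}
\begin{tabular}{llll}
\toprule
Ref. & Algorithm & Gradients per round & Regret\\
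\midrule
\cite{zhang17} & Multi-step gradient descent & $\Theta(\kappa)$ & $\mathcal{O}(L\cS)$\\
\cite{zhao21} & Multi-step gradient descent & $\Theta(\kappa)$ & $\mathcal{O}(\min\{L\cS,\cV\})$\\
\cite{jakob} & LTI, if certified & any fixed number & $\mathcal{O}(\gamma_1\cS+\gamma_2\cG+\gamma_3\cV)$\\
\midrule
Prop.~\ref{prop:lower} & Any deterministic, with foresight & 1 & $\Omega(\Phi)$\\
Thm.~\ref{thm:main} & Algorithm 1, without foresight & 1 & $\mathcal{O}(\Phi_T\log^6\kappa)$\\
Thm.~\ref{thm:lti} & Any LTI, without foresight & 1 & $\Omega(\kappa\,\Phi_T)$ on some sequence\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Linear Time-Invariant Algorithms}

Following \cite{lessard,jakob}, an LTI algorithm with one gradient per round has the form
\begin{equation}\label{eq:lti}
\zeta_{t+1}=A\zeta_t+B\nabla f_t(x_t),\qquad x_t=C\zeta_t,\qquad \zeta_1=0 .
\end{equation}
The state dimension and the matrices are arbitrary and may depend on $m$, $L$ and $d$. Examples are gradient descent, the heavy-ball method and Nesterov's method with constant momentum.

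\section{Dissipation inequalities for a lifted method}\label{sec:tools}

\subsection{The algorithm}

Let $J=\lceil\log_2\kappa\rceil+1$ and $\lambda_j=2^{-j-1}$. For $y=(y^0,y^1,\dots,y^J)\in(\R^d)^{J+1}$ define
\[
Ey=y^0+\frac1{\sqrt J}\sum_{j=1}^Jy^j,\qquad
F_t(y)=\frac{f_t(Ey)}{8L}+\frac12\sum_{j=1}^J\lambda_j\|y^j\|^2 .
\]
We identify $u\in\R^d$ with $(u,0,\dots,0)$. Then $F_t$ is minimized at $x_t^\star$, with value $F_t^\star=f_t^\star/(8L)$. We call $y^1,\dots,y^J$ the \emph{sensors}. They are driven by the same gradient as $y^0$, but their optimal value is known to be zero, so their error is observable.

Since $EE^\top=2I$, the function $F_t$ is $\frac12$-smooth. Since $\lambda_j\ge1/(8\kappa)$ and $\|y\|^2\le2\|Ey\|^2+3\sum_{j\ge1}\|y^j\|^2$, it is $1/(24\kappa)$-strongly convex.

\medskip\noindent\textbf{Algorithm 1.} Start with $\xi_1=v_1=0$, $M=1$, $w=0$ and $t_0=1$. In round $t$:
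\begin{enumerate}
\item Set $\beta=1-1/M$ and $y_t=\xi_t+\beta v_t$. Play $x_t=Ey_t$ and set $\xi_{t+1}=y_t-\nabla F_t(y_t)$.
\item Compute the energy and the deflection
\[
H_t=\|\xi_{t+1}-\xi_t\|^2+\frac1M\sum_{i=t_0}^t\|v_i\|^2,\qquad
D_t=\sum_{j=1}^J\Bigl(\|\xi^j_{t+1}\|^2+M\lambda_j\sum_{i=t_0}^t\|y_i^j\|^2\Bigr).
\]
\item If $H_t>2w$, \emph{lower} the momentum: $(M,w)\leftarrow\bigl(\max\{1,M\sqrt{w/H_t}\},\,H_t\bigr)$.\\
Otherwise, if $D_t>200JM^2w$ and $2M\le\sqrt\kappa$, \emph{raise} it: $M\leftarrow2M$.
\item After either event, restart: $v_{t+1}=0$ and $t_0\leftarrow t+1$. Otherwise set $v_{t+1}=\xi_{t+1}-\xi_t$.
\end{enumerate}
\medskip

A round uses the single gradient $\nabla f_t(x_t)$ and $\mathcal{O}(d\log\kappa)$ operations. At all times $1\le M\le\sqrt\kappa$.

The restarts divide $\{1,\dots,T\}$ into \emph{phases} $I=\{t_0,\dots,t_1\}$. In statements about a phase, $M$, $w$ and $\beta$ are its parameters, and $w'\ge w$ is the value of $w$ after round $t_1$. Let $\bar w$ be the value of $w$ after round $T$. Let $\bar r$ be the value of $M\sqrt w$ just after the last raise, with $\bar r=0$ if there is none.

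\begin{lemma}\label{lem:phases}
Every phase satisfies $\sum_{t\in I}\|v_t\|^2\le2Mw$ and $\|\xi_{t_1+1}-\xi_{t_1}\|^2\le2w'$. Moreover,
\[
\sum_{I:\,M>1}M^2w\le\tfrac43J\bar r^2,\qquad
\sum_IMw\lesssim\bar r\sqrt{\bar w}+\bar w,\qquad
\sum_Iw'\lesssim J\bar w,\qquad
\sum_I\sqrt{w'}\lesssim J\sqrt{\bar w}.
\]
\end{lemma}

\begin{proof}
We have $v_{t_0}=0$ and $H_{t_1}\le2w'$, and $H_{t_1-1}\le2w$ if $t_1>t_0$. This gives the first two claims.

The product $M^2w$ never decreases. A raise multiplies it by four. A lowering that leaves $M>1$ preserves it and divides $M$ by more than $\sqrt2$. Hence at most $J$ phases with $M>1$ follow a raise before the next one, and they share the same value of $M^2w$. A geometric sum gives the first displayed bound.

Each event multiplies $Mw$ by at least $\sqrt2$. In the last phase, $Mw\le\bar r\sqrt{\bar w}$ if $M>1$, and $Mw\le\bar w$ otherwise. This gives the second bound. Finally, each lowering at least doubles $w$, and at most $J$ raises occur in a row. This gives the last two.
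\end{proof}

\subsection{Basic inequalities}

The standard inequality for a unit gradient step on a convex, $\frac12$-smooth function reads
\begin{equation}\label{eq:step}
2F_t(\xi_{t+1})+\tfrac12\|\xi_{t+1}-y_t\|^2+\|\xi_{t+1}-z\|^2\le2F_t(z)+\|y_t-z\|^2\qquad\text{for all }z .
\end{equation}
Fix a comparison path $u_0=0,u_1,\dots,u_T\in\R^d$. It will be either $x_t^\star$ or a moving average of $x_t^\star$. Put
\[
\varepsilon_t=2\bigl(F_t(\xi_{t+1})-F_t^\star\bigr)+\tfrac12\|\xi_{t+1}-y_t\|^2,\qquad
\varrho_t=2\bigl(F_t(u_t)-F_t^\star\bigr),\qquad
\Delta_t=u_t-u_{t-1},
\]
and, with sums over $t=1,\dots,T$,
\[
U=\sum_t\|\Delta_t\|^2,\qquad \varrho=\sum_t\varrho_t,\qquad
Z=\varrho+\sum_t\bigl(\varepsilon_t+\|v_t\|^2\bigr),\qquad
P=\sqrt{\kappa ZU}+U+\sqrt\kappa\,\varrho .
\]
We have $\|\xi_{t+1}-\xi_t\|^2\le2\|v_t\|^2+4\varepsilon_t$. Strong convexity gives $\|\xi_{t+1}-x_t^\star\|^2\le24\kappa\varepsilon_t$ and $\|u_t-x_t^\star\|^2\le24\kappa\varrho_t$. Also $2(F_t(z)-F_t^\star)\ge\sum_j\lambda_j\|z^j\|^2$ and $\lambda_j\le\frac14$. Consequently,
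\begin{equation}\label{eq:basic}
\sum_t\|\xi_{t+1}-\xi_t\|^2\le4Z,\qquad
\sum_t\|\xi_t-u_t\|^2\lesssim\kappa Z,\qquad
\sum_{j=1}^J\lambda_j\|y_t^j\|^2\le2\varepsilon_t .
\end{equation}
Finally, smoothness and $\|\nabla F_t\|^2\le F_t-F_t^\star$ yield
\begin{equation}\label{eq:smooth}
F_t(z)-F_t^\star\le2\bigl(F_t(\xi_{t+1})-F_t^\star\bigr)+\tfrac12\|z-\xi_{t+1}\|^2 .
\end{equation}
Taking $z=y_t$ shows that $\cR\le8LZ$, so it suffices to bound $Z$.

\subsection{The energy is supplied by the variation}

Define the total descent $\cW=\sum_t\bigl(F_t(\xi_t)-F_t(\xi_{t+1})\bigr)$.

\begin{lemma}\label{lem:work}
It holds that $\bar w\le2\cW$, and
\[
\cW\le\frac{\cV}{4L},\qquad \cW\lesssim\Bigl(\frac{\cG}{L^2}\Bigr)^{1/4}(Z+\cW)^{3/4}.
\]
\end{lemma}

\begin{proof}
With $z=\xi_t$, \eqref{eq:step} gives $\|\xi_{t+1}-\xi_t\|^2-\beta^2\|v_t\|^2\le2(F_t(\xi_t)-F_t(\xi_{t+1}))$. As $1-\beta^2\ge1/M$, the left-hand side sums over a phase to at least $H_{t_1}$. Hence $\bar w\le\sum_IH_{t_1}\le2\cW$.

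The nonnegative function $F_t-F_t^\star$ differs from $F_{t-1}-F_{t-1}^\star$ by at most $\omega_t/(4L)$ at every point, and $F_1(\xi_1)-F_1^\star=\omega_1/(8L)$. Telescoping gives $\cW\le\cV/(4L)$.

For the last bound, fix $a>0$ and consider the Moreau envelope and the local gap
\[
\hat F_t(z)=\min_\pi\bigl\{F_t(\pi)+a^{-2}\|\pi-z\|^2\bigr\},\qquad q_t=F_t-\hat F_t\ge0 .
\]
Let $\pi_t$ attain the minimum at $z=\xi_t$, and let $\delta_t=F_t(\xi_t)-F_t^\star$. Then $\|\pi_t-\xi_t\|\le a\sqrt{\delta_t}$ and $\sum_t\delta_t\le Z+\cW$. The envelope is convex, with $\nabla\hat F_t(\xi_t)=2a^{-2}(\xi_t-\pi_t)$. By \eqref{eq:basic},
\[
\sum_t\bigl(\hat F_t(\xi_t)-\hat F_t(\xi_{t+1})\bigr)\le\frac2a\sum_t\sqrt{\delta_t}\,\|\xi_{t+1}-\xi_t\|\lesssim\frac{Z+\cW}a .
\]
For $t\ge2$, using $\pi_t$ as a candidate in $\hat F_{t-1}(\xi_t)$ gives
\[
q_t(\xi_t)-q_{t-1}(\xi_t)\le(F_t-F_{t-1})(\xi_t)-(F_t-F_{t-1})(\pi_t)\le\frac{\sigma_t}{L}\,a\sqrt{\delta_t}.
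\]
By convexity, $q_1(\xi_1)\le\|\nabla F_1(0)\|\,\|\pi_1\|\le(\sigma_1/L)\,a\sqrt{\delta_1}$ as well. Thus $\sum_t(q_t(\xi_t)-q_t(\xi_{t+1}))\le(a/L)\sqrt{\cG(Z+\cW)}$. The two sums add up to $\cW$, and optimizing over $a$ finishes the proof.
\end{proof}

\subsection{A raise certifies distance}

Momentum can carry the iterate away from the minimizer. The next lemma shows that the algorithm never risks more distance than the motion of the path accounts for. Let
\[
d_t=\|\xi_{t+1}-u_t\|^2-\|\xi_t-u_t\|^2,\qquad
n_t=2\beta\|v_t\|\bigl(\|v_t\|+\|\Delta_t\|\bigr)+\varrho_t .
\]
For $t_0<t\le t_1$ we have the identity
\[
\|y_t-u_t\|^2=\|\xi_t-u_t\|^2+\beta\bigl(d_{t-1}-2\langle v_t,\Delta_t\rangle\bigr)+\beta(1+\beta)\|v_t\|^2 .
\]
Together with \eqref{eq:step} at $z=u_t$, it gives a moving-target form of the recursion of Alvarez and Attouch \cite{alvarez},
\begin{equation}\label{eq:rec}
d_t+\varepsilon_t\le\beta d_{t-1}+n_t .
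\end{equation}
For $t=t_0$ the same holds without the term $\beta d_{t-1}$. Summing over a phase,
\begin{equation}\label{eq:phase}
\sum_{t\in I}\varepsilon_t\le\sum_{t\in I}n_t+|d_{t_1}|-\frac1M\sum_{t=t_0}^{t_1-1}d_t .
\end{equation}

\begin{lemma}\label{lem:distance}
Each of the quantities
\[
J\bar r^2,\qquad \sum_t|d_t|,\qquad \max_t\|\xi_t-u_t\|^2,\qquad \max_t\|\xi_{t+1}-u_t\|^2,\qquad Z,\qquad \bar w
\]
is $\lesssim P$.
\end{lemma}

\begin{proof}
Let $d_t'=\|\xi_t-u_t\|^2-\|\xi_t-u_{t-1}\|^2$. Then $|d_t'|\le2\|\xi_t-u_t\|\|\Delta_t\|+\|\Delta_t\|^2$, so $\sum_t|d_t'|\lesssim P$ by \eqref{eq:basic}. Recall that $M\le\sqrt\kappa$, and that $\beta=0$ when $M=1$. Lemma~\ref{lem:phases} therefore gives
\[
\sum_IM\sum_{t\in I}n_t+\sum_t|d_t'|\le Q:=6J\bar r^2+C_1P
\]
for a universal constant $C_1$. By \eqref{eq:rec}, $\sum_{t\in I}d_t^+\le M\sum_{t\in I}n_t$. The partial sums of $d_1'+d_1+d_2'+d_2+\cdots$ are the nonnegative numbers $\|\xi_t-u_t\|^2$ and $\|\xi_{t+1}-u_t\|^2$. Hence these numbers, as well as $\sum_td_t^+$ and $\sum_td_t^-$, are at most $Q$. In particular, every phase satisfies
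\begin{equation}\label{eq:last}
|d_{t_1}|\le2\sqrt Q\,\|\xi_{t_1+1}-\xi_{t_1}\|\le2\sqrt{2w'Q}.
\end{equation}

Suppose there is a raise, and consider the phase that ends with the last one. There $w'=w$ and $4M^2w=\bar r^2$. By \eqref{eq:phase} and \eqref{eq:last}, $M\sum_{t\in I}\varepsilon_t\le2Q+\bar r\sqrt{2Q}$. The sensor components of $u_t$ are zero. The test for a raise and \eqref{eq:basic} thus give
\[
50J\bar r^2<D_{t_1}\le\|\xi_{t_1+1}-u_{t_1}\|^2+2M\sum_{t\in I}\varepsilon_t\le7Q+\bar r^2\le43J\bar r^2+7C_1P .
\]
So $J\bar r^2\le C_1P$, which also holds if there is no raise. Hence $Q\lesssim P$, and the first four bounds follow.

By \eqref{eq:rec}, $\sum_t\varepsilon_t\le\sum_tn_t+2\sum_t|d_t|\lesssim P$. The phases with $M>1$ contribute at most $\frac83J\bar r^2$ to $\sum_t\|v_t\|^2$. In a phase with $M=1$ we have $y_t=\xi_t$, so $\|v_{t+1}\|^2\le2\varepsilon_t$. Thus $Z\lesssim P$. Finally, $\bar w\le\max_tH_t\le5Z$ by \eqref{eq:basic}.
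\end{proof}

\subsection{Quiet sensors exclude a large lag}

For small $M$, the last term of \eqref{eq:phase} is the cost of lagging behind the path. Lemma~\ref{lem:distance} bounds it by a multiple of $P/M$. We now show that, as long as no raise is triggered, it obeys a bound in which any $\eta\in[2M,\sqrt\kappa]$ takes the role of the momentum parameter. Each $\eta$ is served by a different sensor. Write $X_I=\sum_{t\in I}\|\xi_t-u_t\|^2$ and $U_I=\sum_{t\in I}\|\Delta_t\|^2$.

\begin{lemma}\label{lem:sensor}
Let $\eta\le\sqrt\kappa$. Every phase with $2M\le\eta$ satisfies
\[
-\frac1M\sum_{t=t_0}^{t_1-1}d_t\lesssim J^2Mw+J\sqrt w\,\Bigl(\sqrt P+\sqrt{\eta X_I/\kappa}+\sqrt{\kappa U_I/\eta}\Bigr).
\]
\end{lemma}

\begin{proof}
Assume $t_1>t_0$. Unless indicated otherwise, sums over $t$ run from $t_0$ to $t_1-1$. No event occurs in these rounds, and $2M\le\sqrt\kappa$. Hence $H_t\le2w$ and $D_t\le b:=200JM^2w$ in each of them.

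Since $2/\kappa\le\eta/(\kappa M)\le1$, there is an index $j$ with $\theta:=M\lambda_j\asymp\eta/\kappa$. From the bounds on $H_t$ and $D_t$, and from $\|\xi_t-y_t\|\le\|v_t\|$, we get
\begin{equation}\label{eq:quiet}
\sum_t\|y_t^j\|^2\le\frac b\theta,\qquad
\sum_t\|\xi_t^j\|^2\lesssim\frac b\theta,\qquad
\max_{t_0\le t\le t_1}\sum_{i=1}^J\|\xi_t^i\|^2\lesssim b .
\end{equation}
The last bound at $t=t_0$ uses $\|\xi_{t_0+1}-\xi_{t_0}\|^2\le2w$.

Consider the linear map $c(z)=z^0-\sqrt J\,z^j$, and let $c_t=c(\xi_t)$. This map vanishes on the range of $E^\top$, so the gradient of $f_t$ drops out of the dynamics of $c_t$:
\begin{equation}\label{eq:filter}
c_{t+1}-c_t=\beta\,c(v_t)+\sqrt J\,\lambda_jy_t^j .
\end{equation}
Here $c(v_{t_0})=0$, and $c(v_t)=c_t-c_{t-1}$ for $t>t_0$. This is a first-order filter with $\ell_2$-gain $1/(1-\beta)=M$. By \eqref{eq:quiet},
\[
\sum_t\|c_{t+1}-c_t\|^2\le J\theta b,\qquad
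\sum_t\|c_t-u_t\|^2\lesssim X_I+\frac{Jb}\theta .
\]
It follows that
\begin{equation}\label{eq:slow}
\sum_t\bigl(\|c_t-u_t\|^2-\|c_{t+1}-u_t\|^2\bigr)\le2\sum_t\|c_{t+1}-c_t\|\,\|c_t-u_t\|\lesssim\sqrt{Jb\,\theta X_I}+Jb .
\end{equation}

To pass from $c_t$ back to $\xi_t$, define for $u\in\R^d$
\[
\Theta(z,u)=\|z-u\|^2-\|c(z)-u\|^2=\sum_{i=1}^J\|z^i\|^2-J\|z^j\|^2+2\sqrt J\,\langle z^j,z^0-u\rangle .
\]
Summation by parts, \eqref{eq:quiet} and Lemma~\ref{lem:distance} give
\begin{align}
\sum_t\bigl(\Theta(\xi_t,u_t)-\Theta(\xi_{t+1},u_t)\bigr)
&=\Theta(\xi_{t_0},u_{t_0})-\Theta(\xi_{t_1},u_{t_1-1})-2\sqrt J\sum_{t=t_0+1}^{t_1-1}\langle\xi_t^j,\Delta_t\rangle\nonumber\\
&\lesssim Jb+\sqrt{JbP}+\sqrt{Jb\,U_I/\theta}.\label{eq:fast}
\end{align}
The left-hand sides of \eqref{eq:slow} and \eqref{eq:fast} add up to $-\sum_td_t$. Divide by $M$ and insert $Jb=200J^2M^2w$ and $\theta\asymp\eta/\kappa$.
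\end{proof}

\section{Main results}\label{sec:main}

\subsection{Regret without foresight}

\begin{theorem}\label{thm:main}
For every dimension, horizon and sequence of objectives, Algorithm~1 satisfies
\begin{align}
\cR&\lesssim\kappa L\,\cS,\label{eq:S}\\
\cR&\lesssim J^4\sqrt\kappa\,\cV,\label{eq:V}\\
\cR&\lesssim\frac{\kappa L}{\eta^2}\,\cS+\min\Bigl\{J^4\eta\,\cV,\ \frac{J^{16}\eta^4}{L}\,\cG\Bigr\}\qquad\text{for all }\eta\in[1,\sqrt\kappa].\label{eq:mixed}
\end{align}
In particular, $\cR\lesssim J^6\,\Phi_T$, where $J=\lceil\log_2\kappa\rceil+1$.
\end{theorem}

\begin{proof}
Fix $\eta\in[1,\sqrt\kappa]$. We first show that every comparison path satisfies
\begin{equation}\label{eq:master}
Z+\cW\lesssim\frac{\kappa U}{\eta^2}+J^4\eta\,\cW+\frac{\sqrt\kappa}\eta\,\varrho .
\end{equation}
Sum \eqref{eq:phase} over all phases. Lemmas~\ref{lem:phases} and \ref{lem:distance} give $\sum_IMw\lesssim\sqrt{P\bar w}$. With \eqref{eq:last}, they also give
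\[
\sum_t\bigl(n_t+\|v_t\|^2\bigr)\lesssim\sqrt{P\bar w}+U+\varrho,\qquad
\sum_I|d_{t_1}|\lesssim J\sqrt{P\bar w}.
\]
Over the phases with $2M>\eta$, the last term of \eqref{eq:phase} sums to at most $\frac2\eta\sum_t|d_t|\lesssim P/\eta$. For the other phases we use Lemma~\ref{lem:sensor} and the Cauchy--Schwarz inequality, with $\sum_I\sqrt w\lesssim J\sqrt{\bar w}$, $\sum_Iw\lesssim J\bar w$ and $\sum_IX_I\lesssim\kappa Z$. Altogether,
\[
Z\lesssim J^2\sqrt{P\bar w}+\frac P\eta+U+\varrho+\sqrt{J^3\eta\bar w}\,\Bigl(\sqrt Z+\frac{\sqrt{\kappa U}}\eta\Bigr).
\]
Now $J^2\sqrt{P\bar w}\le J^4\eta\bar w+P/\eta$ and $U\le\kappa U/\eta^2$, while
\[
\frac P\eta\le\sqrt Z\,\frac{\sqrt{\kappa U}}\eta+U+\frac{\sqrt\kappa}\eta\,\varrho .
\]
Young's inequality absorbs the factors $\sqrt Z$ into the left-hand side. Since $0\le\bar w\le2\cW$, this proves \eqref{eq:master}.

\emph{Proof of \eqref{eq:S} and \eqref{eq:mixed}.} Take $u_t=x_t^\star$, so that $U=\cS$ and $\varrho=0$. The bound $Z\lesssim P$ of Lemma~\ref{lem:distance} implies $Z\lesssim\kappa\cS$. Inserting either bound of Lemma~\ref{lem:work} into \eqref{eq:master}, with Young's inequality for the second, gives
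\[
Z+\cW\lesssim\frac{\kappa\cS}{\eta^2}+\min\Bigl\{\frac{J^4\eta\,\cV}L,\ \frac{J^{16}\eta^4\,\cG}{L^2}\Bigr\}.
\]
Both claims follow from $\cR\le8LZ$.

\emph{Proof of \eqref{eq:V}.} Let $k=\lceil\sqrt\kappa\,\rceil$ and $u_t=\frac1k\sum_{i=0}^{k-1}x_{t-i}^\star$, where $x_s^\star=0$ and $\omega_s=0$ for $s\le0$. For $t\ge1$ and $s<t$,
\[
\frac m2\|x_s^\star-x_t^\star\|^2\le f_t(x_s^\star)-f_t^\star\le2\sum_{i=s+1}^t\omega_i .
\]
Convexity gives $\varrho\lesssim k\cV/L$, and $\Delta_t=(x_t^\star-x_{t-k}^\star)/k$ gives $U\le4\cV/(mk)$. Both are $\lesssim\sqrt\kappa\,\cV/L$. Apply \eqref{eq:master} with $\eta=\sqrt\kappa$ and $\cW\le\cV/(4L)$.

\emph{Comparison with $\Phi_T$.} By \eqref{eq:S} we may assume $\cS>0$, and then $\cV,\cG>0$. The first two terms of \eqref{eq:Phi} are covered by \eqref{eq:S} and \eqref{eq:V}. For the third, take $\eta=(\kappa L\cS/\cV)^{1/3}$ in \eqref{eq:mixed}. If this value is below $1$ or above $\sqrt\kappa$, the third term exceeds the first or the second, respectively.

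For the fourth term, take $\eta^6=\kappa L^2\cS/(J^{16}\cG)$. Then $\eta\le\sqrt\kappa$, because $m^2\cS\le\cG$. Use \eqref{eq:mixed} if $\eta\ge1$ and \eqref{eq:S} otherwise. In both cases $\cR\lesssim\kappa L\cS/\eta^2=J^{16/3}(\kappa L\cS)^{2/3}(\cG/L)^{1/3}$.
\end{proof}

The parameter $\eta$ occurs only in the analysis, so \eqref{eq:mixed} may be optimized after the sequence has been seen. Moreover, \eqref{eq:S} has no logarithmic factor: the algorithm keeps the path-length guarantee of gradient descent however strongly the objectives vary. Combining the theorem with the lower bound gives a comparison with all other algorithms.

\begin{corollary}\label{cor:all}
Fix $m$ and $L$, and let $\mathcal{B}$ be nondecreasing in each argument. Suppose some deterministic algorithm with one gradient per round guarantees $\cR\le\mathcal{B}(\cS,\cV,\cG)$ for all $d$, all $T$ and all sequences with $x_1^\star=0$. Then Algorithm~1 guarantees $\cR\lesssim J^6\,\mathcal{B}(\cS,\cV,\cG)$ for all sequences.
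\end{corollary}

\begin{proof}
Proposition~\ref{prop:lower} gives $\Phi\lesssim\mathcal{B}$ at all finite positive arguments with $m^2S\le G$. Monotonicity extends this to infinite $V$ or $G$. Apply Theorem~\ref{thm:main}, noting that $\cR=0$ if $\cS=0$.
\end{proof}

This applies to every valid certificate $\gamma_1\cS+\gamma_2\cG+\gamma_3\cV$ for a single-gradient algorithm, whichever weights were used to balance the sensitivities.

\subsection{Regret of linear time-invariant algorithms}

No algorithm of the form \eqref{eq:lti} has a comparable property. The proof uses switched and translated quadratics, which were applied to specific methods in \cite{madden}.

\begin{theorem}\label{thm:lti}
For every algorithm \eqref{eq:lti}, in any dimension, at least one of the following holds.
\begin{enumerate}
\item[(i)] On some sequence with a constant minimizer, $\cR$ grows exponentially in $T$ while $\Phi_T\le\kappa L$.
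\item[(ii)] On some sequence, $\cR\ge\kappa\,\Phi_T/1536>0$.
\end{enumerate}
Conversely, gradient descent with step size $1/L$ satisfies $\cR\le2\kappa\,\Phi_T$ on every sequence.
\end{theorem}

\begin{proof}
Write $\nabla f_t(x_t)=mx_t+g_t$. Then $x_t=\sum_{s<t}\Lambda_{t-s}g_s$, where $\Lambda_i=C(A+mBC)^{i-1}B$. Fix a unit vector $u$.

Suppose first that $(L-m)\|\Lambda_ie\|\ge4$ for some $i$ and some unit vector $e$. Take $f_t(x)=\frac12(x-u)^\top N_t(x-u)$, with $N_t=mI$ except in the rounds $t=1,1+i,1+2i,\dots$. In those rounds, let
\[
N_t=\tfrac{L+m}2I\pm\tfrac{L-m}2O_t,
\]
where $O_t$ is a symmetric orthogonal matrix that maps $x_t-u$ to $\|x_t-u\|e$. The two signs lead to values of $x_{t+i}$ that differ by $(L-m)\|x_t-u\|\Lambda_ie$. For one of them, $\|x_{t+i}-u\|\ge2\|x_t-u\|$. Choose that sign each time. Since $\|x_1-u\|=1$ and $\cS=1$, we obtain (i).

Otherwise $\|\Lambda_i\|\le4/(L-m)$ for all $i$. Take $f_t(x)=\frac m2\|x-tu\|^2$ and $T=\lceil\kappa/8\rceil$. Then $g_t=-mtu$, and $\|x_t\|\le2t(t-1)/(\kappa-1)\le t/2$ for $t\le T$. Hence $\cR\ge mT^3/24$. On the other hand, $\cS=T$ and $\cG=m^2T$, so $0<\Phi_T\le LT$. This gives (ii).

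For gradient descent, let $\ell_t=f_t(x_t)-f_t^\star$. Summing the standard inequality $\ell_t\le\frac L2(\|x_t-x_t^\star\|^2-\|x_{t+1}-x_t^\star\|^2)$ gives
\[
\cR\le L\sum_t\|x_t-x_t^\star\|\,\|x_t^\star-x_{t-1}^\star\|\le\sqrt{2\kappa L\cS\cR},
\]
so $\cR\le2\kappa L\cS$. Also $\ell_{t+1}\le(1-1/\kappa)\ell_t+2\omega_{t+1}$, so $\cR\le2\kappa\cV$. Finally, $m^2\cS\le\cG$ implies $\Phi_T\ge\min\{L\cS,\sqrt\kappa\,\cV\}$.
\end{proof}

Thus a synthesis over the class \eqref{eq:lti} cannot improve the worst-case ratio $\cR/\Phi_T$ of gradient descent by more than a constant, whatever the state dimension. Switching the momentum by feedback reduces this ratio from order $\kappa$ to a power of $\log\kappa$.

\section{Extension to constrained problems}\label{sec:constraints}

Let $\cX\ni0$ be closed and convex. Define $x_t^\star$, $f_t^\star$, $\omega_t$ and $\sigma_t$ by minima and suprema over $\cX$, while the $f_t$ remain strongly convex and smooth on $\R^d$. Let $\mathcal{Y}=\{y:Ey\in\cX\}$. Since $EE^\top=2I$, the projection onto $\mathcal{Y}$ costs one projection onto $\cX$:
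\[
\Pi_{\mathcal{Y}}(y)=y+\tfrac12E^\top\bigl(\Pi_\cX(Ey)-Ey\bigr).
\]
In step 1 of Algorithm~1, we now play the feasible point $x_t=E\xi_t$ and set $\xi_{t+1}=\Pi_{\mathcal{Y}}(y_t-\nabla F_t(y_t))$. There is still one gradient per round. It is evaluated at the extrapolated point $Ey_t$, which need not be feasible.

\begin{proposition}
The projected algorithm satisfies \eqref{eq:V} and \eqref{eq:mixed}. If $\nabla f_t(x_t^\star)=0$ for all $t$, it also satisfies \eqref{eq:S} and $\cR\lesssim J^6\Phi_T$.
\end{proposition}

\begin{proof}
For a projected step, \eqref{eq:step} holds for all $z\in\mathcal{Y}$. We applied it only at $\xi_t$ and $u_t$, and both comparison paths are feasible. The lower bounds on $F_t-F_t^\star$ behind \eqref{eq:basic} were used only at feasible points too. The projection adds a vector in the range of $E^\top$, so \eqref{eq:filter} is unchanged. In Lemma~\ref{lem:work}, restrict the minimum that defines $\hat F_t$ to $\mathcal{Y}$. All bounds on $Z$ and $Z+\cW$ then hold with the same proofs.

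The regret now satisfies $\cR\le8L\sum_t(F_t(\xi_t)-F_t^\star)\le8L(Z+\cW)$, which gives \eqref{eq:V} and \eqref{eq:mixed}. If $\nabla f_t(x_t^\star)=0$, then \eqref{eq:smooth} is valid. With $z=\xi_t$ and \eqref{eq:basic}, it gives $\cR\lesssim LZ$, and hence \eqref{eq:S}. The comparison with $\Phi_T$ is as before.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With one gradient per round, advance knowledge of the squared path length, the function variation and the gradient variation is worth at most a polylogarithmic factor in the condition number. For LTI algorithms, the gap to the same benchmark is of order $\kappa$. We have not optimized the constants or the exponent of the logarithm, so the comparison concerns large $\kappa$, and we do not know whether the logarithm can be removed. Adaptation with several gradients per round, with noisy gradients, or with unknown $m$ and $L$ is not addressed here.

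\appendix

\subsection{Proof of Proposition~\ref{prop:lower}}

We use a resisting oracle \cite{nemirovski} and copies of Nesterov's chain \cite{nesterov}. The chains act as delay lines, as the path graphs do in \cite{scaman}. The location of the minimizer can be read only at the far end of an active chain, and each chain is deactivated before the algorithm gets there.

\emph{Reduction.} Let $\Phi=\Phi(S,V,G)$ and $M=\min\{\sqrt\kappa,\sqrt{\kappa LS/\Phi}\}\ge1$. From \eqref{eq:Phi} and $m^2S\le G$,
\[
\Phi\le\min\{\kappa LS/M^2,\ MV,\ M^4G/L\}.
\]
It suffices to find $\rho>0$, independent of the algorithm, and for every algorithm a sequence with $x_1^\star=0$ and
\begin{equation}\label{eq:target}
\cR\gtrsim\rho,\qquad \cS\lesssim\frac{\rho M^2}{\kappa L},\qquad \cV\lesssim\frac\rho M,\qquad \cG\lesssim\frac{L\rho}{M^4}.
\end{equation}
Indeed, replacing $f_t$ by $c^2f_t(\cdot/c)$ and rescaling the algorithm multiplies all four quantities by $c^2$, and we can take $c^2\rho$ to be a small multiple of $\Phi$. A sequence with fewer than $T$ rounds is extended by repeating its last objective.

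\emph{Building blocks.} Fix a smooth, compactly supported $\psi:\R\to\R$ with $\psi(s)=s$ on $[-1,1]$, $|\psi'|\le1$ and $|\psi''|\le\frac14$. The last property can be obtained from the others by dilation. The primitive $\Psi(s)=\int_0^s\psi$ is bounded. Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For $\alpha,\tau\in[0,1]$ let
\[
\varphi_{\alpha,\tau}(\ell)=\tfrac12\ell^2-(1-\alpha)\Psi(\ell)-\alpha\tau\psi(\ell),\qquad
\Gamma_\tau(r,s)=\tau^2\chi(r/\tau)\,\psi(s/\tau-1),\qquad \Gamma_0=0 .
\]
Direct differentiation gives
\[
\varphi_{\alpha,\tau}'(\tau)=0,\qquad \tfrac34\alpha\le\varphi_{\alpha,\tau}''\le2,\qquad \nabla\Gamma_\tau(\tau,\tau)=(0,\tau).
\]
The second derivative of $\Gamma_\tau$ in a direction $(\dot r,\dot s)$ is at most $C_0\dot r^2+\frac12\dot s^2$ in absolute value, for a universal $C_0\ge1$. Since $\chi'$ and $\psi$ have compact support, $\Gamma_\tau$ and $\nabla\Gamma_\tau$ are bounded and Lipschitz in $\tau\in[0,1]$, uniformly in $(r,s)$.

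Let $N=\lceil M\rceil$, $K=2N$ and $n=\lfloor\kappa/(768C_0K^2)\rfloor$. There is a universal $c_0\in(0,1)$ such that $n\ge1$ whenever $1\le M\le c_0\sqrt\kappa$.

If $c_0\sqrt\kappa<1$, then $\kappa\asymp M\asymp1$. Take $f_1(x)=\frac{3L}8\|x\|^2$ and $f_2(x)=f_1(x)-\frac{3L}4\psi(\langle e,x\rangle)$, where $e$ is a unit vector with $\langle e,x_2\rangle\le0$. Both functions are $m$-strongly convex and $L$-smooth, and $x_2^\star=e$. So \eqref{eq:target} holds with $\rho=L$.

Otherwise, replace $M$ by $\min\{M,c_0\sqrt\kappa\}$, which changes only the constants in \eqref{eq:target}. From now on $n\ge1$, and thus $n\asymp\kappa/K^2$.

\emph{The sequence.} Take orthonormal vectors $e_{j,k}$ for $0\le j<4n$ and $1\le k\le3K$, to be specified below. Put $x_{j,k}=\langle e_{j,k},x\rangle$ and $a=\sum_{j,k}e_{j,k}$, so that $\|a\|^2=12Kn$. Define
\[
\ell_j(x)=\frac1K\sum_{k\le K}x_{j,k},\quad
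r_j(x)=\frac1K\sum_{k>2K}x_{j,k},\quad
s(x)=\frac{\langle a,x\rangle}{\|a\|^2},\quad
\mathcal{E}_j(x)=\sum_{k<3K}(x_{j,k}-x_{j,k+1})^2 .
\]
For $t=1,\dots,2nN+1$, let
\[
\alpha_j=\max\Bigl\{0,1-\Bigl|\frac{t-1}N-j\Bigr|\Bigr\},\qquad
\tau=\min\Bigl\{1,\frac{t-1}{nN}\Bigr\},
\]
so that $\sum_j\alpha_j=1$, and set
\begin{equation}\label{eq:hard}
f_t(x)=m\|x\|^2+\frac L{16}\sum_j\mathcal{E}_j(x)+\frac L{8K}\sum_j\varphi_{\alpha_j,\tau}(\ell_j(x))-2m\|a\|^2\sum_j\alpha_j\Gamma_\tau\bigl(r_j(x),s(x)\bigr).
\end{equation}
At $x=\tau a$, the gradients of the two middle terms vanish, and those of the outer terms cancel.

\emph{Curvature.} Consider second derivatives in a direction $h$. That of the last term of \eqref{eq:hard} has absolute value at most
\begin{equation}\label{eq:gate}
m\|h\|^2+24C_0mKn\sum_j\alpha_jr_j(h)^2\le m\|h\|^2+\frac L{32K}\sum_j\alpha_jr_j(h)^2 .
\end{equation}
Pairing the index $k$ with $k+2K$ gives $(r_j(h)-\ell_j(h))^2\le2K\mathcal{E}_j(h)$. Hence \eqref{eq:gate} is at most
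\[
m\|h\|^2+\frac L8\sum_j\mathcal{E}_j(h)+\frac L{16K}\sum_j\alpha_j\ell_j(h)^2 .
\]
The first three terms of \eqref{eq:hard} contribute at least $2m\|h\|^2+\frac L8\sum_j\mathcal{E}_j(h)+\frac{3L}{32K}\sum_j\alpha_j\ell_j(h)^2$. So $f_t$ is $m$-strongly convex, with $x_t^\star=\tau a$ and $x_1^\star=0$.

For smoothness, $\sum_j\mathcal{E}_j(h)\le4\|h\|^2$, while $K\sum_j\ell_j(h)^2$ and $K\sum_jr_j(h)^2$ are at most $\|h\|^2$. By \eqref{eq:gate}, the Hessian is at most $(3m+\frac L2+\frac L{16}+\frac L{128})I$. This is below $LI$, since $n\ge1$ forces $\kappa\ge768$.

\emph{Variation.} We have $\cS=\|a\|^2/(nN)=24$. The time-dependent part of \eqref{eq:hard} is
\[
\sum_j\alpha_j\Bigl[\frac L{8K}\bigl(\Psi(\ell_j)-\tau\psi(\ell_j)\bigr)-2m\|a\|^2\,\Gamma_\tau(r_j,s)\Bigr].
\]
Here $m\|a\|^2\lesssim L/K$, and the gradients of $\ell_j$, $r_j$ and $s$ have norm at most $K^{-1/2}$. So each bracket is $\mathcal{O}(L/K)$ and its gradient is $\mathcal{O}(L/K^{3/2})$, uniformly in $x$. Their Lipschitz constants in $\tau$ obey the same bounds. In one round, $\tau$ changes by at most $1/N$, and $(\alpha_j)_j$ changes by at most $2/N$ in $\ell_1$-norm. Therefore $\omega_t\lesssim L/K^2$ and $\sigma_t\lesssim L/K^{5/2}$. Summing over the $nK$ changes gives $\cV\lesssim Ln/K$ and $\cG\lesssim L^2n/K^4$.

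\emph{Regret.} Let $t_j$ be the first round with $\alpha_j>0$, and $t_j=\infty$ if there is none. Choose $e_{j,k}$ in round $t=t_j+(k-K)^+$, after $x_t$ has been played, orthogonal to $x_1,\dots,x_t$ and to all vectors chosen before. Vectors not chosen by round $2nN+1$ are chosen in the same way after that round. This is possible because $12Kn+2nN+1\le\kappa\le d$.

The $(j,k)$-coordinate of $x_t$ is then zero whenever $e_{j,k}$ is chosen in round $t$ or later. While $\alpha_j>0$ we have $t-t_j<K$, and so $r_j(x_t)=0$. Hence the last term of \eqref{eq:hard} vanishes near $x_t$. For $t<t_j$, chain $j$ contributes nothing to the value or gradient of the two middle terms at $x_t$. For $t\ge t_j$, its contribution involves only the $e_{j,k}$ with $k\le K+t-t_j$. Each oracle answer therefore depends only on vectors already chosen, and agrees with the completed sequence.

At least $n$ chains are never active, and all their coordinates vanish at $x_1,\dots,x_{2nN+1}$. In each of the last $nN$ rounds we have $x_t^\star=a$, so $f_t(x_t)-f_t^\star\ge\frac m2\cdot3Kn$. Thus $\cR\gtrsim mK^2n^2\gtrsim Ln$. Since $K\asymp M$ and $2nN+1\le\kappa\le T$, this proves \eqref{eq:target} with $\rho=Ln$. \hfill$\blacksquare$

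\begin{thebibliography}{99}

\bibitem{zinkevich} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{ICML}, 2003.

\bibitem{jadbabaie} A.~Jadbabaie, A.~Rakhlin, S.~Shahrampour, and K.~Sridharan, ``Online optimization: Competing with dynamic comparators,'' in \emph{AISTATS}, 2015.

\bibitem{mokhtari} A.~Mokhtari, S.~Shahrampour, A.~Jadbabaie, and A.~Ribeiro, ``Online optimization in dynamic environments: Improved regret rates for strongly convex problems,'' in \emph{IEEE CDC}, 2016.

\bibitem{zhao18} Y.~Zhao, E.~Zhu, X.~Liu, and J.~Yin, ``Dynamic online gradient descent with improved query complexity: A theoretical revisit,'' arXiv:1812.10186, 2018.

\bibitem{zhang17} L.~Zhang, T.~Yang, J.~Yi, R.~Jin, and Z.-H.~Zhou, ``Improved dynamic regret for non-degenerate functions,'' in \emph{NeurIPS}, 2017.

\bibitem{zhao21} P.~Zhao and L.~Zhang, ``Improved analysis for dynamic regret of strongly convex and smooth functions,'' in \emph{L4DC}, 2021.

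\bibitem{yang} T.~Yang, ``Online accelerated gradient descent and variational regret bounds,'' note, University of Iowa, 2016.

\bibitem{jakob} F.~Jakob and A.~Iannelli, ``Online convex optimization and integral quadratic constraints: An automated approach to regret analysis,'' arXiv:2503.23600, 2025.

\bibitem{lessard} L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~26, 2016.

\bibitem{devolder} O.~Devolder, F.~Glineur, and Y.~Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' \emph{Math. Program.}, vol.~146, 2014.

\bibitem{madden} L.~Madden, S.~Becker, and E.~Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' \emph{J. Optim. Theory Appl.}, vol.~189, 2021.

\bibitem{seiler} L.~Lessard and P.~Seiler, ``Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate,'' in \emph{American Control Conference}, 2020.

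\bibitem{vanscoy} B.~Van~Scoy and G.~Bianchin, ``Convex synthesis of first-order methods for time-varying smooth strongly convex optimization,'' arXiv:2604.09926, 2026.

\bibitem{kamijima} T.~Kamijima, N.~Marumo, and A.~Takeda, ``Accelerated proximal gradient method for non-strongly convex time-varying optimization,'' arXiv:2610.11425, 2026.

\bibitem{odonoghue} B.~O'Donoghue and E.~Cand\`es, ``Adaptive restart for accelerated gradient schemes,'' \emph{Found. Comput. Math.}, vol.~15, 2015.

\bibitem{ivgi} M.~Ivgi, O.~Hinder, and Y.~Carmon, ``DoG is SGD's best friend: A parameter-free dynamic step size schedule,'' in \emph{ICML}, 2023.

\bibitem{defazio} A.~Defazio and K.~Mishchenko, ``Learning-rate-free learning by D-adaptation,'' in \emph{ICML}, 2023.

\bibitem{ader} L.~Zhang, S.~Lu, and Z.-H.~Zhou, ``Adaptive online learning in dynamic environments,'' in \emph{NeurIPS}, 2018.

\bibitem{jacobsen} A.~Jacobsen and A.~Cutkosky, ``Parameter-free mirror descent,'' in \emph{COLT}, 2022.

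\bibitem{lucas} J.~Lucas, S.~Sun, R.~Zemel, and R.~Grosse, ``Aggregated momentum: Stability through passive damping,'' in \emph{ICLR}, 2019.

\bibitem{alvarez} F.~Alvarez and H.~Attouch, ``An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping,'' \emph{Set-Valued Anal.}, vol.~9, 2001.

\bibitem{nemirovski} A.~Nemirovski and D.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{ICML}, 2017.

\end{thebibliography}

\end{document}
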